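# Nonsmooth Stochastic Nash Games: The Worst Equilibrium of the Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the costs of several players share a kink, the sample average approximation of a stochastic Nash game can have many equilibria, although the true game is smooth and has only one. We determine how far the worst of them can lie from the true equilibrium. Our games have $m$ players and $n$ variables in total, and each cost is locally Lipschitz and convex in its owner's variables. In every scenario the pseudo-gradient, where it exists, is $\mu$-strongly monotone and within $\sigma$ of its mean. The mean is pointwise Hölder of order $\gamma\in(0,1]$. Over this class, the worst-case expected error with $N$ samples is, up to absolute constants,
$$\frac{\sigma}{\mu}\Big(\frac1{\sqrt N}+\sqrt{m-1}\,\min\Big\{1,\frac{n}{\gamma N}\Big\}\Big).$$
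So the dimension-free rate known for one player fails for two, even if they minimize the same strongly convex function. If $\gamma=1$ and no player controls more than three quarters of the variables, this order is attained by games whose true cost is quadratic, with condition number at most an absolute constant. If the mean is merely continuous, convergence can be arbitrarily slow. On the other hand, a smoothing common to all players selects equilibria with the dimension-free error.

**Key words.** Stochastic Nash equilibrium, sample complexity, strong monotonicity, H-calmness, fractal percolation.

## 1 Introduction

Consider $m$ players. Player $i$ chooses $x_i$ in a nonempty closed convex set $X_i\subset\mathbb R^{n_i}$ and pays $v_i(x_i,x_{-i},\xi)$, where $x_{-i}$ collects the rivals' decisions and $\xi$ is random. Put $X=X_1\times\cdots\times X_m$ and $n=n_1+\cdots+n_m$. The *true problem* asks for $x^*\in X$ with
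$$x_i^*\in\operatorname*{argmin}_{x_i\in X_i}\ \mathbb E[v_i(x_i,x^*_{-i},\xi)],\qquad i=1,\dots,m. \tag{1.1}$$
Given an i.i.d. sample $\xi^1,\dots,\xi^N$, the *sample average approximation* (SAA) asks for $x^N\in X$ with
$$x_i^N\in\operatorname*{argmin}_{x_i\in X_i}\ \frac1N\sum_{k=1}^N v_i(x_i,x^N_{-i},\xi^k),\qquad i=1,\dots,m. \tag{1.2}$$
We write $S^N$ for the set of solutions of (1.2).

Xu and Zhang [19] studied these problems for costs that are Lipschitz but not differentiable. They express the equilibrium conditions through the product of partial subdifferentials
$$\mathcal Av(x,\xi)=\partial_{x_1}v_1(x,\xi)\times\cdots\times\partial_{x_m}v_m(x,\xi). \tag{1.3}$$
They prove consistency and, under calmness hypotheses, an exponential bound with unspecified constants. They also observe that expectation often removes the kinks, so that (1.1) is smooth while (1.2) is not [19, Remark 4.3].

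The product form (1.3) has a consequence that is not pursued there: at a kink, each player may use a different subgradient. If two players both minimize $\frac12(x_1^2+x_2^2)+|x_1-x_2|$, then every point $(t,t)$ with $|t|\le1$ is an equilibrium. This is the familiar reason why coordinate descent can stall [16]. Sampling may therefore create a whole set of equilibria where the true game has one. We ask how large
$$\mathcal E_N:=\sup_{x\in S^N}\|x-x^*\| \tag{1.4}$$
can be when every scenario is strongly monotone and the true game is smooth.

Earlier work suggests the answer $N^{-1/2}$, whatever the dimension. Dimension-free bounds hold for strongly convex minimization, smooth or not [14], and for strongly convex–concave saddle point problems [20]. Stability arguments also apply to strongly monotone games with smooth samples [21]. Dimension-dependent lower bounds for empirical minimizers are known, but they concern losses with no strong convexity [6, 3] or with strong convexity tending to zero [2].

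A second line of work studies the sampled subdifferential of one function. It contains convergence rates [4, 12], counterexamples to uniform convergence [15, 1], and spurious sharp minima in a nonconvex model [17]. To our knowledge, the worst-case size of (1.4) has not been considered.

Our results, under Assumption 2.1 below, are as follows.

(a) We determine the worst-case order of $\mathbb E[\mathcal E_N]$ for all $N$, $\gamma$, $m$ and $n_1,\dots,n_m$ (Theorem 4.3). With $\sigma=\mu=1$, a small expected error $\epsilon$ requires a sample size of order $\epsilon^{-2}+\sqrt{m-1}\,n/(\gamma\epsilon)$. For $m$ scalar players this grows like $m^{3/2}$.

(b) If no player controls more than three quarters of the variables, the lower bound does not come from ill-conditioning of the true game (Theorem 4.2).

(c) If H-calmness is weakened to continuity, a fixed game in two variables can converge arbitrarily slowly (Theorem 4.4).

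(d) A common smoothing selects equilibria with expected error at most $\sigma/(\mu\sqrt N)$ (Proposition 5.1). The dimension term already appears for simple option payoffs (Example 6.1).

The main work is in the lower bounds. We give each sampled cost a shared kink along a random fractal. The fractal is thin enough for the mean to be smooth, yet on the order of $n/\gamma$ independent copies have a point in common. At that point the kinks add up and deter every unilateral deviation.

We borrow several ideas. Intersecting fractal percolations is classical [7, 10], and smooth functions with fractal critical sets go back to Whitney [18]. Offering the sample exponentially many places to be atypical is the idea behind [6]. The construction in the Appendix lets the solution encode the sample, a device also used in [13].

## 2 Preliminaries

Norms are Euclidean, and $B(x,r)$ is the closed ball. A *deviation* of player $i$ is a vector in $\mathbb R^n$ that vanishes outside block $i$. An equilibrium is *strict* if every nonzero feasible deviation strictly raises the deviator's cost. We put $n_{\max}=\max_i n_i$ and $\vartheta_i(x)=\mathbb E[v_i(x,\xi)]$. Probability spaces are complete.

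Let $D(\xi)$ be the set of points at which each $v_i(\cdot,\xi)$ is differentiable in $x_i$. Points outside $D(\xi)$ are the *kinks* of $\xi$. On $D(\xi)$ the *pseudo-gradient* is
$$F(x,\xi)=\big(\nabla_{x_1}v_1(x,\xi),\dots,\nabla_{x_m}v_m(x,\xi)\big).$$

**Assumption 2.1** *Let $\mu,\sigma>0$ and $\gamma\in(0,1]$.*

*(a) Each $v_i(\cdot,\xi)$ is locally Lipschitz on $\mathbb R^n$ and convex in $x_i$, and each $v_i(x,\cdot)$ is integrable.*

*(b) Each $\vartheta_i$ is differentiable in $x_i$, and $F:=(\nabla_{x_1}\vartheta_1,\dots,\nabla_{x_m}\vartheta_m)$ is H-calm of order $\gamma$. That is, at each $x$ we have $\|F(x')-F(x)\|=O(\|x'-x\|^\gamma)$ as $x'\to x$.*

*(c) For every $\xi$ and all $x,x'\in D(\xi)$,*
$$\langle F(x,\xi)-F(x',\xi),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|F(x,\xi)-F(x)\|\le\sigma .$$

Unlike [19], we require H-calmness only of the mean.

By (a), the mapping $\mathcal Av(\cdot,\xi)$ is locally bounded and has closed graph. By Rademacher's theorem, $D(\xi)$ has full Lebesgue measure.

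Fix $x$ and a coordinate vector $e$ in block $i$. Monotone convergence of difference quotients gives $\mathbb E[v_i'(x,\xi;\pm e)]=\pm\langle F(x),e\rangle$. The sum of these two directional derivatives is nonnegative and has mean zero, so it vanishes w.p.1. Hence, for each fixed $x$,
$$x\in D(\xi)\ \text{ w.p.1},\qquad \mathbb E[F(x,\xi)]=F(x). \tag{2.5}$$
Thus $F$ is continuous and $\mu$-strongly monotone. The variational inequality of such a mapping on a nonempty closed convex set has exactly one solution [5, Theorem 2.3.3]. So (1.1) has a unique solution $x^*$, characterized by $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in X$.

Put $F^N(x^*)=\frac1N\sum_kF(x^*,\xi^k)$ and $e_N=\|F^N(x^*)-F(x^*)\|/\mu$. A variance computation and Hoeffding's inequality in Hilbert space [11, Theorem 3.5] give
$$\mathbb E[e_N]\le\frac{\sigma}{\mu\sqrt N},\qquad \mathrm{Prob}\{e_N\ge\epsilon\}\le2e^{-N\mu^2\epsilon^2/(2\sigma^2)}. \tag{2.6}$$
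We also use Chernoff's bounds. A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$, and above $2\nu$ with probability at most $e^{-\nu/3}$.

Our lower bounds use *common cost games*, in which $X=\mathbb R^n$ and $v_1=\dots=v_m=f$ for a function $f$ that is strongly convex in $x$. In such a game $F(\cdot,\xi)=\nabla f(\cdot,\xi)$, the point $x^*$ minimizes $\mathbb E[f]$, and the minimizer of the sample average $f^N$ belongs to $S^N$.

Replacing $f(x,\xi)$ by $\alpha f(\beta x,\xi)$ multiplies $\mu$ by $\alpha\beta^2$, $\sigma$ by $\alpha\beta$, and $\mathcal E_N$ by $1/\beta$. It is therefore enough to prove lower bounds for convenient values of $\mu$ and $\sigma$.

## 3 First order equilibrium conditions

By convexity, $x\in X$ belongs to $S^N$ if and only if there are $\zeta^k\in\mathcal Av(x,\xi^k)$ with
$$\Big\langle \frac1N\sum_{k=1}^N\zeta^k,\ z-x\Big\rangle\ge0\qquad\text{for all } z\in X. \tag{3.7}$$
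So $S^N$ is the set of SAA Nash-C-stationary points of [19].

The example in Section 1 shows that $\mathcal Av$ need not be monotone. We compare it with a mapping that is. Let $L(x,\xi)$ be the set of limits of $F(x',\xi)$ along sequences $x'\to x$ in $D(\xi)$, and let $T(x,\xi)=\operatorname{conv}L(x,\xi)$.

**Lemma 3.1** *Under Assumption 2.1, $T(\cdot,\xi)$ is $\mu$-strongly monotone and equals $\mathcal Av(\cdot,\xi)$ on $D(\xi)$. At every $x$, each element of $\mathcal Av(x,\xi)$ lies within $2\sigma\sqrt{m-1}$ of $T(x,\xi)$.*

**Proof.** We omit $\xi$. The mapping $L$ has closed graph and nonempty compact values, and $T\subset\mathcal Av$. This gives equality on $D$. The inequalities in (c) pass to limits and to convex combinations. Hence $T$ is $\mu$-strongly monotone and $\operatorname{diam}T(x)\le2\sigma$.

Let $\zeta\in\mathcal Av(x)$ and let $u$ be a deviation of player $i$. For $t>0$ and $y\in L(x+tu)$, convexity in $x_i$ gives $\langle y-\zeta,u\rangle\ge0$. Letting $t\downarrow0$ yields the same inequality for some $y\in L(x)$.

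By separation, there is $y^i\in T(x)$ whose $i$th block equals $\zeta_i$. Then
$$\|\zeta-y^1\|^2\le\sum_{i\ge2}\|y^i-y^1\|^2\le4\sigma^2(m-1).\qquad∎$$

The next lemma is a general position statement. It is analogous to the fact that a regression quantile with $n$ coefficients interpolates at most $n$ continuously distributed observations [8]; see also [17, Lemma 4.1]. The proof is a standard covering argument.

**Lemma 3.2** *Under Assumption 2.1 (a) and (b), w.p.1 no point is a kink of more than $n/\gamma$ of the scenarios $\xi^1,\xi^2,\dots$.*

**Proof.** For an integer $M\ge1$, let $C_M$ be the set of $x\in B(0,M)$ such that $\|F(x')-F(x)\|\le M\|x'-x\|^\gamma$ for all $x'\in B(x,1/M)$. Call $x\in C_M$ an *$M$-kink* of $\xi$ if every $v_i(\cdot,\xi)$ is $M$-Lipschitz on $B(x,1)$ and some $\partial_{x_i}v_i(x,\xi)$ has diameter at least $1/M$.

Every kink is an $M$-kink for all large $M$. So it suffices to fix $M$ and an integer $J>n/\gamma$, and to show that w.p.1 the scenarios $\xi^1,\dots,\xi^J$ have no common $M$-kink.

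Let $0<t\le1/(2M)$ and $\delta=t/(12M^2)$. For each $i$, fix a finite $1/(12M^2)$-net $E_i$ of the unit deviations of player $i$. For a unit deviation $e$ of player $i$ put
$$\Delta_i(x,e)=v_i(x+te,\xi)+v_i(x-te,\xi)-2v_i(x,\xi)\ge0 .$$
Suppose that $z\in C_M$ and that $B(z,\delta)$ contains an $M$-kink $x$. Then $\Delta_i(x,e)\ge t/M$ for some $i$ and $e$. For the nearest $e'\in E_i$ we get
$$\Delta_i(z,e')\ge t/M-6M\delta=t/(2M).$$
On the other hand, for each fixed $e'\in E_i$, convexity gives
$$\mathbb E[\Delta_i(z,e')]\le t\langle F(z+te')-F(z-te'),e'\rangle\le2Mt^{1+\gamma}.$$
By Markov's inequality, the event that $B(z,\delta)$ contains an $M$-kink of $\xi$ is contained in an event of probability $O(t^\gamma)$, uniformly in $z$.

Cover $C_M$ by $O(t^{-n})$ such balls. By independence, a common $M$-kink has probability $O(t^{J\gamma-n})$. Now let $t\downarrow0$. ∎

## 4 Convergence analysis

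### 4.1 An upper bound

Put
$$\rho_N=\frac{2\sigma}{\mu}\sqrt{m-1}\,\min\Big\{1,\frac n{\gamma N}\Big\}.$$

**Theorem 4.1** *Under Assumption 2.1, w.p.1 for all $N$,*
$$\operatorname{diam}S^N\le2\rho_N,\qquad \mathcal E_N\le e_N+\rho_N .$$
*In particular, $\mathrm{Prob}\{\mathcal E_N\ge\rho_N+\epsilon\}\le2e^{-N\mu^2\epsilon^2/(2\sigma^2)}$ for every $\epsilon>0$.*

The set $S^N$ is nonempty w.p.1 by Proposition 5.1.

**Proof.** Let $x\in S^N$ and take $\zeta^k$ as in (3.7). Let $y^k$ be the nearest point to $\zeta^k$ in $T(x,\xi^k)$, and write $\bar\zeta$ and $\bar y$ for the averages. Lemmas 3.1 and 3.2 give $\|\bar y-\bar\zeta\|\le\mu\rho_N$.

For a second equilibrium $x'$, (3.7) gives $\langle\bar\zeta-\bar\zeta',x-x'\rangle\le0$. Hence
$$\mu\|x-x'\|^2\le\langle\bar y-\bar y',x-x'\rangle\le2\mu\rho_N\|x-x'\|.$$
Likewise $\langle\bar\zeta-F(x^*),x-x^*\rangle\le0$, so
$$\mu\|x-x^*\|^2\le\langle\bar y-F^N(x^*),x-x^*\rangle\le\mu(\rho_N+e_N)\|x-x^*\|.$$
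The tail bound follows from (2.6). ∎

This proof allows $n/\gamma$ kinks to meet, each obstructing every player, at a point that is an equilibrium. We now show that, up to constants, all of this can happen at once.

### 4.2 Random kinks with a smooth mean

Call $\tau:\mathbb R^d\to[0,\infty)$ *admissible* if it is differentiable, $\|\nabla\tau\|\le1$, and $\nabla\tau$ is 1-Lipschitz. For $w$ in any Euclidean space put
$$g_\tau(s,w)=\sqrt{\|w\|^2+\tau(s)^2}-\tau(s). \tag{4.8}$$
This function is even in $w$, is 1-Lipschitz in each of $s$ and $w$, and vanishes at $w=0$. It satisfies $g_\tau\ge\max\{0,\|w\|-\tau(s)\}$, and it equals $\|w\|$ where $\tau(s)=0$.

Let $h(s)=\|s\|^2/2$ for $\|s\|\le1$, and $h(s)=\|s\|-1/2$ otherwise.

**Lemma 4.1** *Let $\tau$ be admissible.*

*(i) The function $g_\tau(s,w)+\|s\|^2/2$ is convex. If $\tau$ is constant on $\{\|s\|\ge1/2\}$, then $g_\tau(s,w)+h(s)$ is convex as well.*

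*(ii) If $\tau$ is random and $\mathbb E[\tau(s)^{-\gamma}]\le A$ for all $s$, then $\mathbb E[g_\tau]$ is differentiable and its gradient is $\gamma$-Hölder with constant $2A+2$.*

**Proof.** Part (i). We have
$$g_\tau(s,w)=\max\{\langle a,w\rangle-(1-\lambda)\tau(s):\ \lambda\ge0,\ \|a\|^2+\lambda^2\le1\},$$
and $\|s\|^2/2-(1-\lambda)\tau(s)$ is convex. In the second case, $h-(1-\lambda)\tau$ is locally convex on both $\{\|s\|<1\}$ and $\{\|s\|>1/2\}$, hence convex.

Part (ii). Fix $y=(s,w)$ and $y'=(s',w')$. W.p.1, $\tau$ is positive at $s$ and $s'$. Then $\nabla g_\tau(y)=((\lambda-1)\nabla\tau(s),a)$, where $(a,\lambda)$ is the unit vector in the direction of $(w,\tau(s))$, and similarly at $y'$.

The two unit vectors differ by at most $2\min\{1,\|y-y'\|/\tau(s)\}$. The two gradients of $\tau$ differ by at most $\min\{2,\|y-y'\|\}$. Hence
$$\|\nabla g_\tau(y)-\nabla g_\tau(y')\|\le(2\tau(s)^{-\gamma}+2)\|y-y'\|^\gamma .$$
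Take expectations. Dominated convergence justifies differentiating under the expectation. ∎

**Lemma 4.2** *There is an absolute constant $A$ such that, for all $d\ge1$ and $\gamma\in(0,1]$, some random admissible $\tau$ on $\mathbb R^d$ has the following properties.*

*(i) It is constant on $\{\|s\|\ge1/2\}$, and $\mathbb E[\tau(s)^{-\gamma}]\le A$ for all $s$.*

*(ii) Any $K$ independent copies of $\tau$ have a common zero in $B(0,1/2)$ with probability at least $1-2^{9K-d/\gamma}$.*

**Proof.** Let $\theta=2^{-4/\gamma}$ and let $Y$ be a maximal $2\theta$-separated subset of $B(0,1/4)$. Comparing volumes gives $|Y|\ge(8\theta)^{-d}\ge2^{d/\gamma}$.

To a word $\alpha=(y_1,\dots,y_j)\in Y^j$ attach the open ball $U_\alpha$ with radius $\theta^j$ and center $c_\alpha=\sum_{l\le j}\theta^{l-1}y_l$. The balls of the children of $\alpha$ are disjoint and lie in $B(c_\alpha,\theta^j/2)$. The same holds for the empty word, whose ball is the unit ball.

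Fix a $C^2$ function $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/4]$ and 0 on $[1,\infty)$. The Hessian of $\psi(s)=\varphi(\|s\|^2)$ has operator norm at most a constant $\kappa\ge1$ that does not depend on $d$.

Retain each nonempty word independently with probability $2^{-9}$. Call a word *alive* if all its nonempty initial segments, including itself, are retained. Define
$$\tau(s)=\frac1\kappa\sum_{j\ge1}\theta^{2j}\Big[1-\sum_{\alpha\in Y^j\text{ alive}}\psi\Big(\frac{s-c_\alpha}{\theta^j}\Big)\Big].$$
Each bracket lies in $[0,1]$. The series and its gradient series converge uniformly.

The Hessian of the term indexed by $\alpha\in Y^j$ vanishes outside the shell $\theta^j/2<\|s-c_\alpha\|<\theta^j$, and all these shells are disjoint. So every partial sum has Hessian of norm at most 1, and $\nabla\tau$ is 1-Lipschitz. Since $\tau$ is constant on $\{\|s\|\ge1/2\}$, we also have $\|\nabla\tau\|\le1/2$. Thus $\tau$ is admissible.

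Part (i). Fix $s$, and let $J\ge1$ be the first level at which $s$ lies in no ball of an alive word. Then $\tau(s)\ge\theta^{2J}/\kappa$ and $\mathrm{Prob}\{J\ge j\}\le2^{-9(j-1)}$. Since $\theta^{-2\gamma}=2^8$,
$$\mathbb E[\tau(s)^{-\gamma}]\le\kappa\sum_{j\ge1}2^{8j-9(j-1)}=512\kappa=:A .$$

Part (ii). The words alive in all $K$ copies form a Galton–Watson tree. Its offspring law is binomial with mean $\nu=|Y|2^{-9K}$, and we may assume $\nu>1$. The generating function at $1/\nu$ is at most $e^{1-\nu}\le1/\nu$. So the extinction probability is at most $1/\nu$.

On survival the tree has an infinite branch. At the limit of the centers along that branch, every bracket of every copy vanishes. ∎

### 4.3 Matching lower bounds

**Theorem 4.2** *There is an absolute constant $\Lambda$ with the following property. Let $m\ge2$, the dimensions $n_i$, $\gamma\in(0,1]$ and $N$ be given. Put*
$$d=\min\{\lfloor n/2\rfloor,\ n-n_{\max}\},\qquad p=\min\Big\{1,\frac d{36\gamma N}\Big\}.$$
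*Then some common cost game satisfies Assumption 2.1 with $\mu=1$ and $\sigma=3$, and has the following properties.*

*(i) $\|F(x)-F(x')\|\le\Lambda(\|x-x'\|+\|x-x'\|^\gamma)$ for all $x,x'$. If $\gamma=1$, the true cost is quadratic, with Hessian between $I$ and $\Lambda I$.*

*(ii) With probability at least $1-3e^{-d/(288\gamma)}$, the SAA problem has a strict equilibrium at distance at least $p\sqrt m/32$ from both $x^*$ and the minimizer of $f^N$.*

**Proof.** *Step 1: coordinates.* We form $d$ disjoint pairs of coordinates, each pair having two different owners. If $n_{\max}\le\lceil n/2\rceil$, list the coordinates player by player and pair $j$ with $j+\lceil n/2\rceil$. Otherwise, pair every coordinate of the other players with a coordinate of the largest player. In both cases at least $m-1$ players own a paired coordinate.

Use orthogonal coordinates $x=(s,w)$. The vector $s=s(x)\in\mathbb R^d$ lists the numbers $(x_j+x_{j'})/\sqrt2$ over all pairs. The vector $w=w(x)$ lists the numbers $(x_j-x_{j'})/\sqrt2$ and the unpaired coordinates. Every deviation $u$ of a single player then satisfies
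$$\|w(u)\|\ge\|u\|/\sqrt2 . \tag{4.9}$$
Select one paired coordinate from each player who has one. Let $b\in\mathbb R^n$ equal $p/4$ at these coordinates and 0 elsewhere. Then
$$|\langle b,u\rangle|\le\frac p4\|u\|\ \text{ for every deviation }u,\qquad \|s(b)\|\ge\frac p4\sqrt{\frac{m-1}2}\ge\frac{p\sqrt m}8 . \tag{4.10}$$

*Step 2: the game.* Take $\tau$ from Lemma 4.2. By Lemma 4.1, the gradient of $\mathbb E[g_\tau]+h$ is $\gamma$-Hölder with constant $H=2A+4$. Put $\eta=1/(32H)\le1/128$ and $r=p/32$, and define
$$G(x)=\eta r\Big[g_\tau\Big(\frac sr,\frac w{\eta r}\Big)+h\Big(\frac sr\Big)\Big],\qquad Q(x)=\|s\|^2+\frac{1+\eta^{-2}}2\|w\|^2 .$$
The function $G$ is convex, even and 1-Lipschitz in $w$, and $2\eta$-Lipschitz in $s$. Write $\bar G=\mathbb E[G]$.

Let $Q_0=Q-p\bar G$ if $\gamma=1$, and $Q_0=Q$ otherwise. Let $\chi$ be Bernoulli with mean $p$, independent of $\tau$. The common cost is
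$$f(x,\xi)=Q_0(x)-\langle b,x\rangle+\chi G(x),\qquad \xi=(\chi,\tau).$$

We check that $Q_0$ is 1-strongly convex. Only $\gamma=1$ needs an argument. In that case $\frac H2\|\cdot\|^2-\mathbb E[g_\tau]-h$ is convex. Since $pH\eta/r=1$ and $pH/(\eta r)=\eta^{-2}$, rescaling shows that
$$\tfrac12\|s\|^2+\tfrac12\eta^{-2}\|w\|^2-p\bar G=Q_0-\tfrac12\|x\|^2$$
is convex. Thus $f$ is 1-strongly convex.

The noise $\chi\nabla G-p\nabla\bar G$ has norm at most 3. Moreover,
$$p\|\nabla\bar G(x)-\nabla\bar G(x')\|\le pH(\eta r)^{-\gamma}\|x-x'\|^\gamma\le\eta^{-2}\|x-x'\|^\gamma .$$
For $\gamma=1$ the true cost is $Q-\langle b,\cdot\rangle$. This proves Assumption 2.1 and part (i), with $\Lambda=1+\eta^{-2}$.

*Step 3: an equilibrium.* Let $K$ be the number of scenarios with $\chi=1$. Except with probability $2e^{-d/(288\gamma)}$,
$$pN/2\le K\le2pN\le d/(18\gamma).$$
This is certain if $p=1$, and follows from Chernoff's bounds otherwise. By Lemma 4.2, except with a further probability $2^{-d/(2\gamma)}$, the functions $\tau$ of these $K$ scenarios have a common zero $\hat s\in B(0,1/2)$. We work on the event that both statements hold.

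Put $\hat x=(r\hat s,0)$, so that $\|\hat x\|\le p/64$. Let $u\neq0$ be a deviation. By (4.9), each of the $K$ functions $G$ satisfies
$$G(\hat x+u)-G(\hat x)\ge\|w(u)\|-2\eta\|u\|\ge\tfrac23\|u\| .$$
Since $Q_0$ is even in $w$, we have $\|\nabla Q_0(\hat x)\|\le r+2\eta p\le3p/64$. Convexity of $Q_0$ and (4.10) now give
$$f^N(\hat x+u)-f^N(\hat x)\ge\Big(\frac13-\frac3{64}-\frac14\Big)p\|u\|>0 .$$
So $\hat x$ is a strict equilibrium.

*Step 4: the distance.* Both $\mathbb E[f]$ and $f^N$ differ from $Q-\langle b,\cdot\rangle$ by a function that is Lipschitz in $s$ with constant $2\eta(p+K/N)\le3p/64$. Hence the minimizer of either one satisfies $\|2s-s(b)\|\le3p/64$. By (4.10), its distance from $\hat x$ is at least
$$\frac{p\sqrt m}{16}-\frac{3p}{128}-\frac p{64}\ge\frac{p\sqrt m}{32}.\qquad∎$$

If one player controls nearly all the variables, few pairs are available. A different construction covers that case. We give its proof in the Appendix.

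**Proposition 4.1** *Let $m\ge2$ and $n_{\max}>3n/4$. For all $\gamma\in(0,1]$ and $N$, some common cost game satisfies Assumption 2.1 with $\mu=1$ and $\sigma=10$, and has*
$$\mathbb E[\mathcal E_N]\ge\frac{\sqrt m}6\min\Big\{1,\frac n{128\gamma N}\Big\}.$$

We can now state the main result.

**Theorem 4.3** *There is an absolute constant $c>0$ with the following property. Fix $m\ge1$, the dimensions $n_i$, the parameters $\mu,\sigma,\gamma$, and $N$. Let $W$ be the supremum of $\mathbb E[\mathcal E_N]$ over all games satisfying Assumption 2.1, and let*
$$W_0=\frac\sigma\mu\Big(\frac1{\sqrt N}+\sqrt{m-1}\,\min\Big\{1,\frac n{\gamma N}\Big\}\Big).$$
*Then $cW_0\le W\le2W_0$. The lower bound already holds for common cost games.*

**Proof.** The upper bound follows from Theorem 4.1 and (2.6). For the lower bound, it suffices to attain each of the two terms separately.

Let $f=\frac\mu2\|x\|^2-\sigma\xi\langle e,x\rangle$, where $e$ is a unit vector and $\xi$ is a fair sign. Then $\mathcal E_N=\frac{\sigma}{\mu N}|\sum_k\xi^k|$. Hölder's inequality, applied with the second and fourth moments, gives $\mathbb E[\mathcal E_N]\ge\sigma/(\mu\sqrt{3N})$.

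For the second term let $m\ge2$, and rescale as in Section 2. If $n_{\max}>3n/4$, apply Proposition 4.1. Otherwise $d\ge n/4$ in Theorem 4.2. If $d/\gamma\ge600$, the event in that theorem has probability at least $1/2$, which gives the bound. If $d/\gamma<600$, then $m\le n/\gamma<2400$, and the second term is at most a constant multiple of the first. ∎

**Remark 4.1** The games above depend on $N$, as is usual for worst-case bounds, and we have not optimized $c$ or $\Lambda$. Proposition 4.1 gives no uniform control of the calmness constant. When $n_{\max}$ is close to $n$, we do not know the worst-case order among well-conditioned true games.

### 4.4 Arbitrarily slow convergence

The next result shows that continuity of $F$ gives no rate at all, even for a game that does not depend on $N$.

**Theorem 4.4** *Let $a_N\to0$. There is a common cost game with two scalar players that has the following properties.*

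*(i) Assumption 2.1 holds with $\mu=1$ and $\sigma=3$, except that H-calmness of $F$ is replaced by continuity. Every $f(\cdot,\xi)$ is minimized at $x^*=0$.*

*(ii) W.p.1, for all large $N$, the SAA problem has a strict equilibrium of norm at least $a_N$.*

**Proof.** Let $s=(x_1+x_2)/\sqrt2$, $w=(x_1-x_2)/\sqrt2$ and $\eta=1/128$. For $\ell\ge1$ put $p_\ell=3\cdot4^{-\ell}$ and $r_\ell=p_\ell/32$.

Choose $\ell(N)\to\infty$ so slowly that $r_{\ell(N)}\ge a_N$ and $Np_{\ell(N)}\ge\sqrt N$ for all large $N$. Choose $\gamma_\ell\in(0,1]$ such that $\gamma_\ell\le1/(10N)$ for each of the finitely many $N$ with $\ell(N)=\ell$.

A scenario consists of a level $\ell$, drawn with probability $p_\ell$, and a function $\tau$ from Lemma 4.2 with $d=1$ and $\gamma=\gamma_\ell$. Its cost is $f=\frac12\|x\|^2+G$, where
$$G(x)=\eta r_\ell\Big[g_\tau\Big(\frac s{r_\ell}-2,\frac w{\eta r_\ell}\Big)+h\Big(\frac s{r_\ell}-2\Big)\Big]+\eta s .$$
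The function $G$ is convex, 1-Lipschitz in $w$ and $3\eta$-Lipschitz in $s$. We have $h(t)\ge-t-\frac12$, with equality for $t\le-1$. So $G$ attains its minimum at every point with $w=0$ and $s\le r_\ell$.

At each fixed point, $G$ is differentiable w.p.1. Hence the convex function $\mathbb E[f]$ is differentiable, and therefore $C^1$. This proves (i).

Now write $p$ and $r$ for the values at level $\ell(N)$. By Chernoff's bounds, Lemma 4.2 and the Borel–Cantelli lemma, w.p.1 the following hold for all large $N$:

- At least $pN/2$ scenarios have level $\ell(N)$.
- At most $pN$ scenarios have a higher level.
- The scenarios of level $\ell(N)$ have a common zero $\hat s\in[-\frac12,\frac12]$. This fails with probability at most $2^{-N}$.

Put $\hat x=(r(2+\hat s),0)$ in the coordinates $(s,w)$. Then $3r/2\le\|\hat x\|\le5r/2$, so $\hat x$ minimizes $G$ in every scenario of lower level. For a deviation $u\ne0$ we obtain
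$$f^N(\hat x+u)-f^N(\hat x)\ge\Big[\frac p2\Big(\frac1{\sqrt2}-3\eta\Big)-3\eta p-\frac{5r}2\Big]\|u\|>0 .\qquad∎$$

## 5 Selection by smoothing

In [19], smoothing serves to make the SAA problem easier to solve. It also selects among equilibria, a use that goes back to Nash [9]. Let $\phi$ be a smooth, compactly supported probability density on $\mathbb R^n$, the same for all players. For $\epsilon>0$ put
$$\hat v_i(x,\xi,\epsilon)=\int v_i(x-\epsilon y,\xi)\phi(y)\,dy .$$

**Proposition 5.1** *Under Assumption 2.1, the SAA problem with costs $\hat v_i$ has a unique equilibrium $x^N(\epsilon)$. W.p.1 it stays bounded as $\epsilon\downarrow0$, and each of its accumulation points $\bar x$ belongs to $S^N$ and satisfies $\|\bar x-x^*\|\le e_N$.*

**Proof.** The smoothed costs are convex in their owners' variables. The smoothed game has pseudo-gradient
$$\hat F_\epsilon(x)=\frac1N\sum_k\int F(x-\epsilon y,\xi^k)\phi(y)\,dy,$$
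which is continuous and $\mu$-strongly monotone. This gives existence and uniqueness. Adding the variational inequalities for $x^N(\epsilon)$ and $x^*$ yields
$$\mu\|x^N(\epsilon)-x^*\|\le\|\hat F_\epsilon(x^*)-F(x^*)\| .$$
By (2.5), w.p.1 we have $x^*\in D(\xi^k)$ for all $k$. Each $F(\cdot,\xi^k)$ is continuous relative to $D(\xi^k)$, because $\mathcal Av$ is closed and locally bounded. So the right-hand side tends to $\mu e_N$.

Finally, $\hat v_i\to v_i$ locally uniformly, so the equilibrium inequalities pass to the limit. ∎

Thus $S^N$ contains a point with expected error at most $\sigma/(\mu\sqrt N)$. The second term in Theorem 4.3 is the price of accepting an arbitrary exact equilibrium of the sampled game.

## 6 Applications to option payoffs

Suppose that each scenario has a single option-type kink, so that every set $T(x,\xi)$ is a point or a segment. Each element of $\mathcal Av(x,\xi)$ then lies within $2\sigma$ of an endpoint of that segment. So the factor $\sqrt{m-1}$ in Theorem 4.1 can be replaced by 1.

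Consider the market of [19, Section 6.1] with linear demand, equal contract quantities, convex quadratic costs, and a bounded random intercept with bounded density. It has a strongly convex potential. Its kinks lie on parallel hyperplanes that are distinct w.p.1, so $n/\gamma$ can also be replaced by 1.

When options are written on many different indices, the factor $n$ is unavoidable.

**Example 6.1** Let $m=n\ge2048$ be a power of two, let $N\ge n$, and put $p=n/(4N)$ and $\delta=p/(8n)$. Consider scalar players with the common cost
$$f(x,\xi)=\tfrac12\|x\|^2-\langle b,x\rangle+\chi\,|\langle a,x\rangle-t|,\qquad b_i=\frac p{8\sqrt n}.$$
The last term is a call plus a put, with strike $t$, on the index $\langle a,x\rangle$. The variables $\chi,a,t$ are independent. Here $\chi$ is Bernoulli with mean $p$, $t$ is uniform on $[-\delta,\delta]$, and $a$ is a uniformly chosen row of an orthogonal matrix with entries $\pm n^{-1/2}$.

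Assumption 2.1 holds with $\mu=\gamma=1$ and $\sigma=2$. In the basis of rows, $F$ acts coordinatewise, and it is Lipschitz with constant $1+p/(n\delta)=9$. We claim that
$$\mathrm{Prob}\Big\{\mathcal E_N\ge\frac n{400N}\Big\}\ge1-\frac{144}n .$$

Let $K$ scenarios have $\chi=1$, and let them use $R$ distinct rows. For each row in use, choose one of its scenarios and require $\langle a,\hat x\rangle=t$. For the other rows require $\langle a,\hat x\rangle=0$. This defines $\hat x$, with $\|\hat x\|\le p/(8\sqrt n)$ and hence $|\hat x_i-b_i|\le p/(4\sqrt n)$.

A deviation $u$ raises $R$ option terms of $f^N$ by $\|u\|/(N\sqrt n)$ each. It lowers each of the other $K-R$ terms by at most that amount. So $\hat x$ is an equilibrium whenever $2R-K\ge n/16$.

We have $\mathbb E[K]=n/4$ and $\mathbb E[R]\ge(1-e^{-1/4})n$, so $\mathbb E[2R-K]\ge3n/16$. Both variances are at most $n/4$, since the indicators that different rows are used are negatively correlated. By Chebyshev's inequality, the condition fails with probability at most $144/n$.

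Finally, $F(0)=-b$ gives $\|x^*\|\ge p/72$. Therefore
$$\|\hat x-x^*\|\ge\frac p{72}-\frac p{8\sqrt n}\ge\frac p{100}=\frac n{400N}.$$

## Appendix

**Proof of Proposition 4.1.** Each scenario writes a message into the binary digits of the largest player's best response. It has a kink wherever its own message can be read.

The hypotheses imply $n_{\max}\ge4$. Put
$$d=\lfloor(n_{\max}-1)/3\rfloor\ge n/8,\qquad R=\lfloor1/\gamma\rfloor\ge1/(2\gamma),\qquad p=\min\{1,dR/(8N)\}.$$

*Step 1: messages.* Draw a label $q$ uniformly from $\{1,\dots,R\}$, and independent fair bits $\omega^l_t$ for $l=1,2,3$ and $t\ge0$. The message $y\in[0,1]^3$ has entries $y_l=\sum_t\omega_t^l2^{-(q+Rt)}$.

Let $Z_l$ be the set of reals that have a binary expansion, modulo 1, with digit $\omega^l_t$ in place $q+Rt$ for every $t$. This set is closed, nonempty and 1-periodic. Let $\tau_l$ vanish on $Z_l$, and on each complementary interval $(a,b)$ put
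$$\tau_l(z)=\frac{(z-a)^2(b-z)^2}{2(b-a)^2}.$$
Then $\tau_l'$ is 1-Lipschitz, $|\tau_l'|\le1/2$, and $\tau_l\ge\operatorname{dist}(\cdot,Z_l)^2/8$. So $\tau(z)=\sum_l\tau_l(z_l)$ is admissible on $\mathbb R^3$.

An open interval of radius $2^{-Rt}$ meets at most three closed dyadic intervals of length $2^{-Rt}$. Given $q$, each of these prescribes the first $t$ bits. Hence $\mathrm{Prob}\{\operatorname{dist}(z_l,Z_l)<2^{-Rt}\mid q\}\le3\cdot2^{-t}$. The three coordinates are independent given $q$, so
$$\mathrm{Prob}\{\tau(z)<4^{-Rt}/8\}\le27\cdot8^{-t}.$$
Since $\gamma R\le1$, it follows that $\sup_z\mathbb E[\tau(z)^{-\gamma}]<\infty$.

*Step 2: the game.* Let $z\in\mathbb R^m$ now denote a choice of one coordinate from each player. Let $w$ be its projection orthogonal to $\mathbf 1=(1,\dots,1)$. Let $s_1,\dots,s_d\in\mathbb R^3$ be disjoint triples of further coordinates of the largest player.

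Independently of the message and its label, draw $j$ uniformly from $\{1,\dots,d\}$ and an independent Bernoulli variable $\chi$ with mean $p$. Put
$$f(x,\xi)=\|x\|^2+\chi\big[N^{-2}g_\tau(Ns_j,N^2w)-2\langle y,s_j\rangle\big].$$
The bracket is Lipschitz with constant $\sqrt2+2\sqrt3<5$. By Lemma 4.1, Assumption 2.1 holds with $\mu=1$ and $\sigma=10$. The true cost is even in $z$, so $x^*$ has $z=0$.

*Step 3: an equilibrium.* Call a scenario *active* if $\chi=1$. Let $N\hat s_j$ be the sum of the messages of the active scenarios with index $j$. Call an active scenario *readable* if its function $\tau$ vanishes at $N\hat s_j$, where $j$ is its index. Let $K$ be the number of readable scenarios.

Define $\hat x$ by $s=\hat s$ and $z=\beta\mathbf 1$, where $\beta=K/(3N)$, with all other coordinates zero. Let $u$ be a deviation that changes its owner's $z$-coordinate by $t$. The linear-quadratic part of $f^N$ changes by $\|u\|^2+2\beta t$.

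Every term $N^{-2}g_\tau$ vanishes at $\hat x$ and is nonnegative everywhere. For a readable scenario, its value at $\hat x+u$ is at least $|t|/\sqrt2-\|u\|^2/2$. Indeed, $\|w(u)\|\ge|t|/\sqrt2$, and an admissible function is at most half the squared distance to any of its zeros. Therefore
$$f^N(\hat x+u)-f^N(\hat x)\ge\Big(\frac K{\sqrt2N}-2\beta\Big)|t|+\frac12\|u\|^2\ge0 .$$
Thus $\hat x\in S^N$, and $\mathcal E_N\ge\sqrt m\,K/(3N)$.

*Step 4: counting readable scenarios.* Condition on one scenario being active, with index $j$ and label $q$. For $i\ge0$, let $\nu_i$ count the other active scenarios with index $j$ and label congruent to $q+i$ modulo $R$. Then $\mathbb E[\nu_i]\le Np/(dR)\le1/8$. So $V=\sum_{i\ge0}2^{-i}\nu_i$ is less than $1/2$ with probability at least $1/2$.

Suppose that $V<1/2$, so that $\nu_0=0$. If $R=1$, then $N\hat s_j$ is the scenario's own message, and the scenario is readable.

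If $R\ge2$, add the messages digit by digit. Only the given scenario contributes to place $q+Rt$. All later places together contribute at most $V+1/(2^R-1)<1$ units of that place, so no carry reaches it. The scenario is again readable.

Hence $\mathbb E[K]\ge pN/2$, and $\mathbb E[\mathcal E_N]\ge p\sqrt m/6$. Since $dR\ge n/(16\gamma)$, the proposition follows. ∎
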